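# The Price of the Likelihood Principle in Gaussian and Regular Parametric Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** E-posteriors built from Bayes factors depend on the data only through the likelihood function, and their risk bounds have frequentist validity in every experiment. We ask how small the risk bounds of *any* rule with these two properties can be. For $k$ parameters of interest in a regular model, under standardized squared error, the best asymptotic bound is $\kappa_k/n$. The constant is explicit and unaffected by nuisance parameters, and $\kappa_1=1.4467\ldots$ is that of Grünwald's two-point e-posterior. For normal means in any dimension $d$, the best bound is the risk of maximum likelihood under the worst *sub-Gaussian* noise, up to universal constant factors in the risk and the sample size. We prove this for every functional of an unconstrained mean under squared metric loss and, up to an additive $1/n$, for every closed parameter set under squared Euclidean loss. The likelihood principle thus costs only a constant when an unconstrained mean is estimated in any norm. But it forfeits the gains of bias correction, and it can cost a factor of order $\sqrt d$ even when maximum likelihood is rate-optimal.

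## 1 Introduction and Overview

A Bayesian who has seen the likelihood function needs to know nothing else about the experiment that produced it. Birnbaum (1962) argued that every statistician should behave in this way: this is the *likelihood principle*. A frequentist asks instead that statements about accuracy be correct on average under each parameter value. The two demands are often presented as rivals, but they are compatible. The confidence sets of Robbins (1970) meet both. So do the *generalized Savage–Dickey e-posteriors* of Grünwald (2023), which give risk bounds for arbitrary loss functions. The real question is therefore quantitative: *how much accuracy must be given up to meet both demands?*

Grünwald's paper provides one data point. For a normal mean, and asymptotically for one-parameter exponential families, a two-point prior yields the risk bound $1.45/n$ where the classical risk is $1/n$. The paper closes by asking which e-posterior one should use in general, and whether its guarantee, which involves a supremum over all possible data, can be improved. We show that every valid rule obeying the likelihood principle satisfies an improved guarantee. We then determine, in three general settings, the smallest risk bounds compatible with that guarantee, and attain them with Savage–Dickey e-posteriors.

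**Formal Definitions.** An *experiment* is a family $\{P_\theta:\theta\in\Theta\}$ of distributions for data $Y$, with positive, jointly measurable densities $p_\theta(y)$. We write $\mathbf E_\theta$ for expectation under $P_\theta$, taken as outer expectation where needed, and $p_W=\int p_\theta\,dW(\theta)$. Fix a loss $L:\Theta\times\mathcal A\to[0,\infty)$. A *report* consists of an action $\delta(y)$ and a risk bound $R(y)\in[0,\infty]$. Following Grünwald, it is *quasi-conditionally valid* if

$$\mathbf E_\theta\left[\frac{L(\theta,\delta(Y))}{R(Y)}\right]\le 1\quad\text{for all }\theta\in\Theta, \tag{1}$$

with the conventions $0/0=0\cdot\infty=0$. Any estimator, reported together with its maximal risk, satisfies (1). The minimax risk $R^*$ is thus a natural benchmark.

A *likelihood rule* assigns an action and a risk bound to each likelihood function on $\Theta$, proportional functions being identified. It is *valid* if (1) holds in every experiment with parameter set $\Theta$. The rule may be tuned to the experiment that one intends to perform. It must merely remain valid in the others.

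A *generalized Savage–Dickey e-posterior* is given by one prior $W_\theta$ on $\Theta$ for each $\theta$:

$$S_\theta(y)=\frac{p_{W_\theta}(y)}{p_\theta(y)},\qquad \bar P(\theta\mid y)=\frac1{S_\theta(y)},\qquad \bar R(y,a)=\sup_{\theta\in\Theta}\bar P(\theta\mid y)\,L(\theta,a). \tag{2}$$

We always combine it with an action that depends only on the likelihood function.

Finally, we call a report *budget-valid* if, for every measurable stake $b(y)\ge0$,

$$\sup_\theta \mathbf E_\theta\big[b(Y)L(\theta,\delta(Y))\big]\le\sup_\theta\mathbf E_\theta\big[b(Y)R(Y)\big]. \tag{3}$$

By itself, (1) gives this only with $\sup_y b(y)R(y)$ on the right.

For a given experiment, let $V^{\rm bud}$, $V^{\rm LP}$ and $V^{\rm SD}$ be the infima of $\sup_\theta\mathbf E_\theta[R]$ over budget-valid reports, valid likelihood rules and e-posteriors (2), respectively. Proposition 1 below gives

$$V^{\rm bud}\le V^{\rm LP}\le V^{\rm SD}. \tag{4}$$

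All our lower bounds hold for budget-valid reports, and all our upper bounds are attained by e-posteriors (2). Each theorem therefore applies to all three classes.

**Contents of this Paper.** Section 2 proves (4) and introduces *decoys*, random parameter values that no budget-valid report can rule out. Section 3 finds the exact asymptotic constant in regular parametric models (Theorem 1). Section 4 contains the main results, which concern normal means and are non-asymptotic and dimension-free. Up to constants, they identify $V^{\rm LP}$ with the risk that the maximum likelihood estimator (MLE) would have if an adversary could replace the Gaussian noise by any sub-Gaussian noise. Theorem 2 does so for arbitrary functionals of an unconstrained mean. Theorem 3 does so for arbitrary closed parameter sets under Euclidean loss, and expresses the answer through a *relative* Gaussian width. Section 5 discusses earlier work. The longer proofs are in the Supplementary Material. We begin with three running examples.

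### 1.1 Examples

In each example $Y\sim N(\theta,I_d/n)$.

**Example 1 [One Normal Mean].** Let $d=1$ and $L(\theta,a)=(\theta-a)^2$. The report $\delta=Y$, $R=1/n$ satisfies (1), but not (3). For a stake concentrated near $\theta_0\pm1.46/\sqrt n$, the expected weighted loss under $\theta_0$ is about $1.45$ times the right side of (3). Grünwald's priors, uniform on $\theta\pm\sqrt{2/n}$, give $\bar R(y,y)\approx1.45/n$. Theorem 1 shows that this agreement is exact: no valid likelihood rule has a better constant.

**Example 2 [A Smooth Functional].** Consider estimating $e^{-|\theta|^2/2}$ under squared error, with $d\le n$ and $n\ge2$. The estimator $(1-1/n)^{-d/2}\exp\{-|Y|^2/(2-2/n)\}$ is unbiased. It is Lipschitz with a universal constant, so its variance is $O(1/n)$. Theorem 2 gives $V^{\rm LP}\asymp 1/n+(d/n)^2$. For $d=n$, the bounds of a valid likelihood rule do not even tend to zero.

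**Example 3 [Two Cones].** Let $n=1$, $d=2N+1$, $\ell=N^{1/4}$ and

$$\Theta=\{(x,u,v)\in[0,\ell]\times\mathbb R^N\times\mathbb R^N:\ |u|\le1-x/\ell,\ |v|\le x/\ell\}.$$

On this convex set the MLE has bounded mean squared error, uniformly in $N$ and $\theta$. Yet Theorem 3 gives $V^{\rm LP}\asymp\sqrt d$ for large $d$. The likelihood function points to an accurate estimate, but cannot certify its accuracy.

## 2 Risk Assessment with a Budget

**Proposition 1 [Validity of Likelihood Rules].** *A report is budget-valid if and only if, for all $\theta$ and all measurable $b\ge0$,*

$$\mathbf E_\theta\left[b(Y)\frac{L(\theta,\delta(Y))}{R(Y)}\right]\le\sup_{\theta'}\mathbf E_{\theta'}[b(Y)]. \tag{5}$$

*Every e-posterior (2) defines a valid likelihood rule, and every valid likelihood rule is budget-valid in every experiment.*

*Proof.* To get (5), apply (3) to $b/(R+\epsilon)$ and let $\epsilon\downarrow0$. Conversely, (5) with $b=1$ shows that $L=0$ almost surely on $\{R=0\}$. If the right side of (3) is finite, (3) then follows by applying (5) to $bR$.

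The bound (2) depends only on the likelihood function. It satisfies $L/\bar R\le S_\theta$, and $\mathbf E_\theta S_\theta=1$ in every experiment.

For the last claim, by scaling it suffices to show that the left side of (5) is at most $1$ when the right side is below $1$. Form a new experiment with density $b(y)p_\theta(y)$ on $\{b>0\}$, and with one extra outcome of probability $1-\mathbf E_\theta b$. Each $y$ with $b(y)>0$ has proportional likelihood functions in the two experiments, so it receives the same report. Now apply (1) in the new experiment. $\square$

**Bookie Interpretation.** In Grünwald's game, a decision maker receives a fee and pays back $b(Y)L(\theta,\delta(Y))$, where a bookie sets the stake after seeing the data. Under (1) the game is safe for her if the bookie promises that $b(y)R(y)$ never exceeds the fee. Under (3) it is enough that $bR$ stays within the fee *in expectation*, whatever the parameter. The bookie may then place very large stakes on rare outcomes. One cannot go further and require $\mathbf E_\theta[bL]\le\mathbf E_\theta[bR]$ for each $\theta$ and $b$, since that would force $L\le R$ almost surely.

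**Decoys.** We say that $L$ is a *squared metric loss* if $L(\theta,a)=\rho(\psi(\theta),a)^2$, where $(\mathcal A,\rho)$ is a separable metric space and $\psi:\Theta\to\mathcal A$ is measurable. We abbreviate $\rho(\psi(\theta),\psi(\theta'))$ to $\rho(\theta,\theta')$.

Let $Y\sim P_\theta$, and attach to it a possibly randomized label $J$ with finitely many values. Let $Q_j$, with density $q_j$, be the law of $Y$ given $J=j$. Suppose that for each $j$ we have a prior $\nu_j$ with

$$\mathbf E_{Q_j}\big[p_{\theta'}(Y)/p_{\nu_j}(Y)\big]\le1\quad\text{for all }\theta'\in\Theta. \tag{6}$$

In words, $\nu_j$ is the prior that best fits the outcomes labelled $j$. Draw $T$ from the posterior $\nu_J(\cdot\mid Y)$. We call $T$ a *decoy at* $\theta$.

**Lemma 1 [Decoys Cannot Be Ruled Out].** *If $(\delta,R)$ is budget-valid and $T$ is a decoy at $\theta$, then $\mathbf E[L(T,\delta(Y))/R(Y)]\le1$. For a squared metric loss,*

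$$\mathbf E_\theta[R]\ge\tfrac14\big(\mathbf E\,\rho(\theta,T)\big)^2. \tag{7}$$

*Proof.* By (6), the stake $b=q_j/p_{\nu_j}$ has $\sup_{\theta'}\mathbf E_{\theta'}b\le1$. Apply (5) at the parameter $t$ and integrate over $t\sim\nu_j$. Since $b(y)p_t(y)\,d\nu_j(t)=q_j(y)\,d\nu_j(t\mid y)$, this gives the first claim conditionally on $J=j$. Together with (1) and the triangle inequality, it yields $\mathbf E[\rho(\theta,T)^2/R]\le4$. Cauchy–Schwarz gives (7). $\square$

The lemma also covers confidence sets, by taking $L(\theta,a)=\mathbf 1_{\theta\notin a}$ and $R=\alpha$. A likelihood-based set with coverage $1-\alpha$ in every experiment covers every decoy with probability at least $1-\alpha$.

For the upper bounds, it is enough to consider a single estimator.

**Proposition 2 [The MLE Suffices].** *Take a squared metric loss and an e-posterior (2). Let $\bar R'$ be the bound based on the dampened priors $(W_\theta+\Delta_\theta)/2$, where $\Delta_\theta$ is the point mass at $\theta$. If $\hat\theta$ maximizes the likelihood at $y$, then $\bar R'(y,\psi(\hat\theta))\le4\bar R(y,a)$ for every action $a$.*

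*Proof.* Since $S_{\hat\theta}(y)\le1$, the triangle inequality gives $\rho(\theta,\hat\theta)\le\bar R(y,a)^{1/2}(S_\theta^{1/2}+1)$. Hence $\rho(\theta,\hat\theta)^2\le4\bar R(y,a)\cdot(S_\theta+1)/2$. $\square$

## 3 Regular Models: the Exact Price

Let $\Theta\subseteq\mathbb R^d$ be open, and consider experiments indexed by $n$, with densities continuous in $\theta$. Let $I(\theta)$ be a bounded, continuous, positive definite matrix function. Fix $\theta_0$ and put $Z_n(h)=p_{\theta_0+h/\sqrt n}(Y)/p_{\theta_0}(Y)$. We call the model *regular at* $\theta_0$ if the following hold under $P_{\theta_0}$.

* **(R1)** There are statistics $X_n$ converging in law to $N(0,I(\theta_0)^{-1})$ such that $\log Z_n(h)=h^\top I(\theta_0)X_n-\frac12h^\top I(\theta_0)h+o_P(1)$, uniformly over bounded sets of $h$.
* **(R2)** $\sup_h(1+|h|)^{d+4}Z_n(h)=O_P(1)$.

These follow from the classical assumptions. Suppose the data are i.i.d., $\Theta$ is bounded, and the model extends identifiably to a neighbourhood of its closure. Suppose also that $\log p_\theta$ is twice continuously differentiable there, that it and its Hessian have integrable envelopes, and that the usual identities hold for the score and the Fisher information $I$. Taylor expansion and the uniform law of large numbers then give (R1). They also give $\log Z_n(h)\le O_P(1)|h|-c|h|^2$ for all $h$, with probability tending to one, and hence (R2).

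The parameter of interest is $H\theta$, for a $k\times d$ matrix $H$ of rank $k$. We use the standardized loss

$$L(\theta,a)=(H\theta-a)^\top\Sigma(\theta)^{-1}(H\theta-a),\qquad\Sigma(\theta)=HI(\theta)^{-1}H^\top,$$

for which the classical asymptotic risk is $k/n$. With $U$ uniform on the unit sphere of $\mathbb R^k$, define

$$\chi_k(x)=\mathbf E\,e^{xU_1},\qquad\kappa_k=\frac e2\,\max_{x>0}\frac{x^2}{\chi_k(x)}. \tag{8}$$

**Theorem 1 [Regular Models].**

*(a) If the model is regular at $\theta_0$ and budget-valid reports satisfy $P_{\theta_0}(nR_n\le c)\to1$, then $c\ge\kappa_k$.*

*(b) For every $c>\kappa_k$ there is a sequence of e-posteriors (2) such that $P_{\theta_0}(n\bar R(Y,H\hat\theta)\le c)\to1$ at every $\theta_0$ at which the model is regular. Here $\hat\theta$ is the MLE.*

*(c) We have $\kappa_k>k$ for every $k$, and $\kappa_k=k+O(1)$ as $k\to\infty$.*

Numerically, $\kappa_1\approx1.45$, $\kappa_2\approx2.59$ and $\kappa_3\approx3.66$. Since $\chi_1=\cosh$, the constant $\kappa_1$ is exactly Grünwald's. It applies to every scalar parameter of a regular model, with any fixed number of nuisance parameters. By (a), it cannot be improved even at a single $\theta_0$.

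Apart from a small heavy-tailed component, the optimal prior $W_\theta$ is the law of

$$\theta+\sqrt{2/n}\;I(\theta)^{-1}H^\top\Sigma(\theta)^{-1/2}U. \tag{9}$$

It moves $\sqrt2$ standard errors away from $\theta$, in a random least favourable direction.

## 4 Normal Means in Any Dimension

Let $Y=\theta+G/\sqrt n$, where $G$ is standard normal in $\mathbb R^d$, $n>0$ is real, and $\theta$ lies in a nonempty closed set $\Theta$. The MLE $\hat\theta(y)$ is a measurably chosen point of $\Theta$ nearest to $y$. We call a random vector $\xi$ *sub-Gaussian* if $\mathbf E e^{\langle u,\xi\rangle}\le e^{|u|^2/2}$ for all $u$. For a squared metric loss, put

$$M_n=\sup_{\theta\in\Theta}\ \sup_{\xi\text{ sub-Gaussian}}\ \mathbf E\,\rho\big(\theta,\hat\theta(\theta+\xi/\sqrt n)\big)^2. \tag{10}$$

We write $V_n^{\rm bud}$, $V_n^{\rm LP}$, $V_n^{\rm SD}$ and $R_n^*$ for the quantities of Section 1. Unlike $M_n$, these are all computed under the true, Gaussian, noise.

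### 4.1 Arbitrary Functionals

**Theorem 2 [Unconstrained Mean].** *There is a universal constant $C$ such that, for $\Theta=\mathbb R^d$, every $d$ and $n$, and every squared metric loss,*

$$\tfrac1{400}\,M_{Cn}\le V_n^{\rm bud}\le V_n^{\rm LP}\le V_n^{\rm SD}\le100\,M_{n/2}.$$

*Moreover, the priors can be chosen so that $\bar R(y,\psi(y))\le100M_{n/2}$ for every $y$.*

No smoothness or convexity of $\psi$ is assumed. Sub-Gaussian noise enters for the following reason. If the outcomes are sorted into convex cells, then the mean of the cell containing $Y$ is a decoy. Recent results of van Handel (2025) and of Hua, Song and Tudose (2026) imply that every finitely supported sub-Gaussian vector, shrunk by a universal factor, is such a cell mean, provided that the cells may have soft boundaries.

**Example 4 [Norms].** Let $L(\theta,a)=\|\theta-a\|^2$ for any norm on $\mathbb R^d$. The minimax risk is $\mathbf E\|G\|^2/n$. By the comparison theorem (G1) in Section B, $M_n$ is at most a universal multiple of this. The likelihood principle therefore costs at most a universal constant, whatever the norm and the dimension.

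**Example 2, Continued.** The function $\psi(\theta)=e^{-|\theta|^2/2}$ has bounded gradient and Hessian, and $\mathbf E|\xi|^4=O(d^2)$. Taylor expansion gives $M_n=O(1/n+d^2/n^2)$. For $d=O(n)$ both terms are attained. For the first, take $|\theta|=1$ and $\xi=\pm\theta$. For the second, take $\theta=0$ and a vector of independent signs. Theorem 2 now gives the rate claimed in Section 1.1. The second term is the squared bias of the plug-in estimator. A frequentist can remove this bias, but a valid likelihood rule must still report it.

### 4.2 Arbitrary Parameter Sets

Now let $L(\theta,a)=|\theta-a|^2$. For a bounded set $D$, let $\sigma_D(x)=\sup_{z\in D}\langle z,x\rangle$, and let $w(D)=\mathbf E\,\sigma_D(G)$ be its Gaussian width.

**Definition 1 [Relative Width].** The width of $A$ *relative to* $B$ is

$$w(A\mid B)=\inf\{w(D):\ A\subseteq\operatorname{conv}(B)+D\}.$$

With $\Theta_\theta(r)=\{t-\theta:t\in\Theta,\ |t-\theta|\le r\}$, set

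$$\omega(r)=\sup_{\theta\in\Theta}w\big(\Theta_\theta(r)\mid\Theta_\theta(r/4)\big),\qquad r_n=\inf\{r'\ge n^{-1/2}:\ \omega(r)\le\sqrt n\,r^2\text{ for all }r\ge r'\}.$$

If $0\in B$, then $w(A)-w(B)\le w(A\mid B)\le w(A)$. In particular $\omega(r)\le r\sqrt d$, so $r_n$ is finite. The relative width is small when each distant parameter has a mixture of nearby rivals that fits the noise almost as well as it does.

**Theorem 3 [Constrained Mean].** *There is a universal constant $C$ with the following property. For every $d$ and $n$ and every nonempty closed $\Theta\subseteq\mathbb R^d$, under squared Euclidean loss, each $X\in\{V_n^{\rm bud},V_n^{\rm LP},V_n^{\rm SD},M_n\}$ satisfies*

$$C^{-1}r_{16n}^2-\frac1n\ \le\ X\ \le\ C\,r_{n/C}^2.$$

**Corollary 1.** *In this setting, with universal constants:*

*(a) if $\Theta$ is convex, then $V_n^{\rm LP}+1/n\asymp M_n+1/n$;*

*(b) for every closed $\Theta$, $V_n^{\rm LP}\le C\big(\sqrt{dR^*_{n/C}/n}+1/n\big)$.*

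*Proof.* (a) For $\lambda\ge1$, let $a=\hat\theta(\theta+\lambda x)-\theta$ and $a'=\hat\theta(\theta+x)-\theta$. The variational inequalities for the two projections give $\langle a-\lambda a',a-a'\rangle\le0$, so $|a|\le\lambda|a'|$. Thus $M_{n/\lambda^2}\le\lambda^2M_n$, which absorbs the changes of sample size in Theorem 3.

(b) By scaling and Theorem 3, it suffices to bound $r_1$. Let $\epsilon>4(R^*_{1/12})^{1/2}$, and take a maximal $\epsilon$-separated subset of $\Theta_\theta(r)$, of size $N$. At sample size $1/12$ its points can be identified with error probability at most $1/4$. Fano's inequality gives $\frac34\log N\le r^2/24+\log2$. Hence

$$\omega(r)\le\sup_\theta w(\Theta_\theta(r))\le\epsilon\sqrt d+r^2/3+\sqrt2\,r.$$

It follows that $r_1^2\le\max\{3\epsilon\sqrt d,18\}$. $\square$

**Example 5 [Sparsity].** For $s$-sparse vectors, $w(\Theta_\theta(r))=O\big(r\sqrt{s\log(ed/s)}\big)$. Hence $V_n^{\rm LP}=O(s\log(ed/s)/n)$, which is the minimax rate.

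**Example 3, Continued.** Write $y=(y_1,y_u,y_v)$. The first coordinate $\hat x$ of the MLE minimizes, over $[0,\ell]$,

$$\tfrac12(x-y_1)^2+\tfrac12\big(|y_u|-1+x/\ell\big)_+^2+\tfrac12\big(|y_v|-x/\ell\big)_+^2.$$

The derivative of the last two terms together is at most $(1+\big||y_u|-|y_v|\big|)/\ell$ in absolute value. Under Gaussian noise this has bounded second moment. Since $|u|,|v|\le1$, the MLE has bounded risk: the pulls of the two cones cancel.

Now take $\theta=0$ and $\xi=(0,0,\text{independent signs})$. Only one cone pulls, and $\hat x=\ell/(1+\ell^{-2})\ge\ell/2$. So $M_1\ge\sqrt N/4$, and Corollary 1 gives $V_1^{\rm LP}\asymp\sqrt d$ for large $d$. This also shows that the bound in part (b) is attained.

## 5 Additional Background and Discussion

**The Likelihood Principle.** Stein (1962), Stone (1976) and Robins and Ritov (1997) give examples in which likelihood-based or Bayesian inference has poor frequentist behaviour; see also Berger and Wolpert (1988). On the positive side, the validity of mixture likelihood ratios is classical (Robbins, 1970). Walley (2002) and Pace and Salvan (2020) develop procedures that combine the likelihood principle with frequentist guarantees, and Chugg, Ramdas and Grünwald (2026) discuss the principle in relation to e-values. Proposition 1 is an elementary observation in this tradition. Our contribution is the matching upper and lower bounds of Theorems 1–3, for which we know of no precedent.

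**E-Posteriors.** The validity notion (1), the construction (2), dampening and the upper bound $\kappa_1$ for one-parameter exponential families are due to Grünwald (2023). Andrews and Chen (2025) show that general e-posteriors form an essentially complete class under (1), and Koning (2026) extends the framework. Neither result concerns the likelihood principle. The extremal role of two-point priors among symmetric ones appears in Berger and Sellke (1987).

**Estimation in High Dimension.** Unrestricted minimax rates are governed by local metric entropy (Birgé, 1983). The risk of least squares on a convex set is governed by increments of the local Gaussian width (Chatterjee, 2014). Example 3 shows that neither of these determines $V^{\rm LP}$. Koltchinskii and Zhilova (2021) develop the kind of bias correction that Example 2 illustrates.

**Ideas Used in the Proofs.** Condition (6) is the optimality condition for mixture maximum likelihood (Lindsay, 1983), and for the reverse information projection used by Grünwald, de Heide and Koolen (2024). Van Handel's theorem strengthens the comparison theorem of Talagrand (1987). We take the use of softmax cells with log-concave conditional laws from Hua, Song and Tudose (2026). A minimax duality with sub-Gaussian distributions was used in discrepancy theory by Dadush, Garg, Lovett and Nikolov (2019). The multiscale nets in Section C follow Le Cam and Birgé.

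**Conclusion and Future Work.** In regular models the likelihood principle is cheap, and (9) gives an asymptotically optimal e-collection for standardized squared error. For normal means it costs as much, up to constants, as using maximum likelihood against sub-Gaussian noise.

These results have limits. Theorem 1 is a statement in probability, at fixed dimension. Theorems 2 and 3 concern Gaussian noise of known variance, and they do not cover a general functional on a general parameter set. Our priors are tuned to one loss and one sample size, although their bounds remain valid for all others. The lower bounds use budget validity, or validity in all experiments, and do not apply to rules that are only required to survive optional stopping. The most natural next step is an analogue of Theorem 3 for density estimation.

# Supplementary Material

Sections A, B and C prove Theorems 1, 2 and 3. Throughout, $\varphi$ is the standard normal density on $\mathbb R^d$, and

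$$Z(u,x)=e^{\langle u,x\rangle-|u|^2/2}=\varphi(x-u)/\varphi(x).$$

On bounded sets of $x$, the functions $Z(u,\cdot)$, $u\in\mathbb R^d$, are uniformly bounded and equicontinuous.

## A Regular Models

### A.1 The Constant, and Part (c)

We use the classical product formula $\chi_k(x)=\prod_j(1+x^2/z_j^2)$, where the $z_j$ are the positive zeros of the Bessel function $J_{k/2-1}$. For $g=\chi_k'/\chi_k$, it shows that $g(x)/x$ is decreasing and $xg(x)$ is increasing. The maximizer $x^*$ in (8) solves $x^*g(x^*)=2$. Put $\tau=x^*/\sqrt2$.

The derivative of $s\mapsto\log\chi_k(s\tau)-s^2/2$ is $s\{\tau^2g(s\tau)/(s\tau)-1\}$. It changes sign once on $(0,\infty)$, at $s=\sqrt2$. Viewing $U$ as a vector in the first $k$ coordinates of $\mathbb R^d$, we obtain

$$\sup_{u\in\mathbb R^d}\mathbf E\,Z(u,\tau U)=e^{-1}\chi_k(x^*)=\tau^2/\kappa_k. \tag{11}$$

The Taylor coefficients of $\chi_k$ give $\sum z_j^{-2}=1/(2k)$ and $\sum z_j^{-4}=1/(2k^2(k+2))$. For $x^2=2kv$ it follows that

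$$v-\frac{v^2}{k+2}\le\log\chi_k(x)<v,\qquad\frac{xg(x)}2\ge v-\frac{2v^2}{k+2}.$$

Taking $v=1$ gives $\kappa_k>k$. For $k\ge6$ the second inequality shows that the maximizer has $v\le2$. Since $ve^{1-v}\le1$, the first then gives $\kappa_k\le ke^{4/(k+2)}$. This proves (c).

### A.2 Local Coordinates

The matrix $\Sigma(\theta_0)^{-1/2}HI(\theta_0)^{-1/2}$ has orthonormal rows. After a linear change of coordinates, we may therefore assume that $I(\theta_0)$ is the identity and that $\Sigma(\theta_0)^{-1/2}Hh=h_{[k]}$, the first $k$ coordinates of $h$. For an action $\delta_n$, put $a_n=\sqrt n\,\Sigma(\theta_0)^{-1/2}(\delta_n-H\theta_0)$. Uniformly over bounded $h$ and all $a_n$,

$$nL(\theta_0+h/\sqrt n,\delta_n)=(1+o(1))\,|h_{[k]}-a_n|^2. \tag{12}$$

Using (R1) for bounded $h$ and (R2) for large $h$, we also have

$$\sup_h|Z_n(h)-Z(h,X_n)|\to0\quad\text{in }P_{\theta_0}\text{-probability}. \tag{13}$$

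### A.3 Proof of Part (a)

We may assume $c>0$. Choose $\epsilon_n\to0$ and events $E_n$, with $P_{\theta_0}(E_n)\to1$, on which $nR_n\le c$ and the supremum in (13) is at most $\epsilon_n$. Along a subsequence, $(X_n,a_n)$ converges in law to some $(X,a)$. Here $X$ is standard normal, and $a$ takes values in the one-point compactification of $\mathbb R^k$.

Let $f$ be the density of $\tau U+\eta\zeta$, where $0<\eta<1$ and $\zeta$ is independent of $U$, centered, and has a continuous density supported in the unit ball. Put $A_f=\sup_u\int Z(u,z)f(z)\,dz$. By (11) and equicontinuity, $A_f\to\tau^2/\kappa_k$ as $\eta\to0$.

Fix $h$ and use the bounded stake $b_n=\mathbf 1_{E_n}\cdot(f/\varphi)(X_n-h)$. By the choice of $E_n$,

$$\sup_{\theta'}\mathbf E_{\theta'}b_n\le\sup_{h'}\mathbf E_{\theta_0}\big[Z(h',X_n)\,(f/\varphi)(X_n-h)\big]+o(1)\to A_f.$$

The limit holds because weak convergence is uniform over uniformly bounded equicontinuous families.

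Apply (5) at $\theta_0+h/\sqrt n$, and use $nR_n\le c$ on $E_n$. By (12), (13) and the portmanteau theorem for nonnegative lower semicontinuous functions,

$$\int f(x-h)\,\mathbf E\big[|h_{[k]}-a|^2\mid X=x\big]\,dx\le cA_f\qquad\text{for every }h.$$

Integrate over $|h|\le M$. For $|x|\le M-\tau-1$, this ball contains the support of $f(x-\cdot)$. As $f$ is centered, $\int f(x-h)|h_{[k]}-a|^2dh\ge\tau^2$ for every $a$. Comparing volumes gives

$$\tau^2\big(1-(\tau+1)/M\big)^d\le cA_f.$$

Let $M\to\infty$ and then $\eta\to0$ to get $c\ge\kappa_k$. $\square$

### A.4 Proof of Part (b)

Choose $\epsilon>0$ with $\kappa_k/(1-\epsilon)<c$. Let $W_\theta$ give weight $1-\epsilon$ to (9), and weight $\epsilon$ to the law of $\theta+\zeta/\sqrt n$, where now $\zeta$ has density proportional to $(1+|\zeta|)^{-d-1}$. Mass falling outside $\Theta$ is moved to $\theta$. These priors do not depend on $\theta_0$.

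Fix a regular $\theta_0$ and write $\theta=\theta_0+h/\sqrt n$. By (13), the MLE exists with probability tending to one, and its local coordinate is $X_n+o_P(1)$. Thus $a_n=(X_n)_{[k]}+o_P(1)$.

For $|h|\le M$, the component (9) is the law of $h+\sqrt2U+o(1)$ in local coordinates. By (R1), uniformly in such $h$,

$$S_\theta\ge(1-\epsilon)(1+o_P(1))\,e^{-1}\chi_k\big(\sqrt2\,|(X_n-h)_{[k]}|\big).$$

By (8) and (12), the supremum of $nL/S_\theta$ over $|h|\le M$ is at most $\kappa_k/(1-\epsilon)+o_P(1)$.

For the remaining $h$, the heavy-tailed component gives, for large $n$ and some $c'>0$,

$$S_\theta\ge\frac{c'}{(1+|h|)^{d+1}Z_n(h)}\int_{|h'|\le1}Z_n(h')\,dh'.$$

The integral is bounded away from zero in probability. By (R2), $1/S_\theta\le O_P(1)(1+|h|)^{-3}$ uniformly in $h$. Since $I$ is bounded, so is $\Sigma^{-1}$, and hence $nL\le O_P(1)(1+|h|)^2$. The supremum of $nL/S_\theta$ over $|h|>M$ is therefore at most $O_P(1)/M$, where the $O_P(1)$ term does not depend on $M$. Let $n\to\infty$ and then $M\to\infty$. $\square$

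## B Arbitrary Functionals

### B.1 Gaussian Facts

We use two recent results and two classical ones.

**(G1)** (van Handel, 2025, Theorem 1.1.) There is a universal $K\ge1$ such that $\mathbf Ef(\xi)\le\mathbf Ef(KG)$ for every sub-Gaussian $\xi$ and every convex $f:\mathbb R^d\to\mathbb R$.

**(G2)** (Hua, Song and Tudose, 2026, Proposition 3.3.) Let $X$ be centered and finitely supported, with $\mathbf Ef(X)\le\mathbf Ef(G/2)$ for all convex $f$. Then $X$ and $G$ can be coupled so that, given $X=x$, the vector $G$ has mean $x$ and density $f_x\varphi$ with $f_x$ log-concave.

**(G3)** If $X$ has mean $\mu$ and density $f\varphi$ with $f$ log-concave, then $X-\mu$ is sub-Gaussian. Indeed, $\log\mathbf EZ(u,X)=\log(f*\varphi)(u)$ is concave by Prékopa's theorem. It has value $0$ and gradient $\mu$ at $u=0$, so it is at most $\langle u,\mu\rangle$.

**(G4)** (See Boucheron, Lugosi and Massart, 2013.) If $D$ lies in the ball of radius $r$ about $0$, then $\operatorname{Var}\sigma_D(G)\le r^2$ and $\log\mathbf Ee^{s\sigma_D(G)}\le s\,w(D)+s^2r^2/2$. If $D$ contains $N$ points that are $\epsilon$-separated, then $\epsilon\sqrt{\log N}\le C_0\,w(D)$ for a universal $C_0$ (Sudakov's inequality).

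### B.2 Proof of Theorem 2

Let $m_n$ be the supremum of $\mathbf E\rho(\theta,\theta+\xi/\sqrt n)$ over all $\theta$ and all *finitely supported* sub-Gaussian $\xi$. Clearly $m_n^2\le M_n$. We prove that

$$m_{4K^2n}^2\le4V_n^{\rm bud}, \tag{14}$$

and that there are priors with

$$\rho(\theta,y)^2\le100\,m_{n/2}^2\,S_\theta(y)\quad\text{for all }\theta,y. \tag{15}$$

The upper bound of the theorem is immediate from (15). Also $\mathbf ES_\theta(\theta+\xi/\sqrt n)\le1$ for every sub-Gaussian $\xi$, so (15) gives $M_n\le100m_{n/2}^2$. With (14), this yields $M_{8K^2n}\le400V_n^{\rm bud}$, the lower bound. By rescaling $\psi$, it suffices to prove (14) and (15) for $n=1$.

**Proof of (14).** Fix $\theta$ and a finitely supported sub-Gaussian $\xi$. By (G1), the vector $X=\xi/(2K)$ satisfies the hypothesis of (G2). Take the resulting coupling, and set $Y=\theta+G$, $J=X$ and $T=\theta+X$. By (G3), $Y-T$ is sub-Gaussian given $J$. Hence, for all $\theta'$,

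$$\mathbf E\big[p_{\theta'}(Y)/p_T(Y)\mid J\big]=\mathbf E\big[Z(\theta'-T,Y-T)\mid J\big]\le1.$$

So $T$ is a decoy, with point-mass priors in (6), and (7) gives (14).

**Proof of (15).** Write $m=m_{1/2}$, which we may assume finite. Taking $\xi=\pm v/\sqrt2$ shows that $\rho(\theta,\theta+v)\le2m$ whenever $|v|\le\sqrt2$. By the triangle inequality, for all $\theta$ and $v$,

$$\rho(\theta,\theta+v)\le2m\,(1+|v|/\sqrt2). \tag{16}$$

In particular we may assume $m>0$. Fix $\theta$. For $j\ge1$, let $F_j=\{x:\rho(\theta,\theta+x)\ge(3+4j)m\}$.

*Step 1: every finitely supported law $Q$ on $F_j$ has $A:=\sup_u\mathbf E_QZ(u,X)\ge e^{j^2}$.*

Let $\Lambda(u)=\log\mathbf E_Qe^{\langle u,X\rangle}$, and let $u^*$ maximize $\Lambda(u)-|u|^2$. Then

$$0\le\Lambda(u^*)-|u^*|^2\le\log A-|u^*|^2/2,$$

so $|u^*|\le\sqrt{2\log A}$. Let $Q^*$ be the law proportional to $e^{\langle u^*,x\rangle}Q(dx)$. Its log moment generating function is

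$$\Lambda(u^*+v)-\Lambda(u^*)\le2\langle u^*,v\rangle+|v|^2.$$

Thus $(X-2u^*)/\sqrt2$ is sub-Gaussian under $Q^*$. Apply the definition of $m$ at the point $\theta+2u^*$, and then (16). As $Q^*$ is supported on $F_j$,

$$(3+4j)m\le\mathbf E_{Q^*}\rho(\theta,\theta+X)\le\rho(\theta,\theta+2u^*)+m\le m\big(3+4\sqrt{\log A}\big).$$

*Step 2: there is a prior $\nu_j$ with $s_j(x):=\int Z(u,x)\,d\nu_j(u)\ge e^{j^2}$ on $F_j$.*

We may assume $F_j\ne\emptyset$. For a nonempty finite $F\subseteq F_j$, the minimax theorem and Step 1 give

$$\sup_\nu\min_{x\in F}\int Z(u,x)\,d\nu(u)=\min_{Q\text{ on }F}\ \sup_u\mathbf E_QZ(u,X)\ge e^{j^2}.$$

Let $F$ increase to a countable dense subset of $F_j$. Choose priors that attain the bound up to an error tending to zero, and take a vague subsequential limit. Each $Z(\cdot,x)$ is continuous and vanishes at infinity, so the limit satisfies the bound on the dense subset. By continuity in $x$ it does so on $F_j$. Put any missing mass at $0$.

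*Step 3: mixing.* Let $\nu_0=\Delta_0$, so that $s_0=1$. Put $c_j=(7+4j)^2e^{-j^2}$ for $j\ge0$; then $\sum_jc_j<100$. For each $x$, either $\rho(\theta,\theta+x)<7m$, or $x\in F_j\setminus F_{j+1}$ for some $j\ge1$. In both cases

$$\rho(\theta,\theta+x)^2\le m^2\sum_{j\ge0}c_js_j(x).$$

Take $W_\theta$ to be $\sum_jc_j\nu_j/\sum_jc_j$, translated by $\theta$. This gives (15). $\square$

## C Arbitrary Parameter Sets

Replacing $\Theta$ by $\sqrt n\,\Theta$ reduces Theorem 3 to the case $n=1$.

### C.1 The Lower Bounds

There is nothing to prove if $r_{16}\le1$. Otherwise, it suffices to show that $r\ge1$ and $\omega(r)>4r^2$ imply $V_1^{\rm bud},M_1\ge cr^2$ for a universal $c>0$.

Translate $\Theta$ so that $0\in\Theta$ and $w(\Theta_0(r)\mid B)>4r^2$, where $B=\Theta_0(r/4)$. Replacing $\Theta_0(r)$ by an $\epsilon$-net lowers the relative width by at most $\epsilon\sqrt d$. So there is a finite $A\subseteq\Theta_0(r)$ with $w(A\mid B)>4r^2$. Let $Y\sim P_0$.

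*Step 1: the labels.* Choose $\beta>0$ with $\beta^{-1}\log|A|\le3r/8$. Let $(s_t)_{t\in A}$ minimize the smooth function

$$\beta^{-1}\,\mathbf E\log\sum_{t\in A}e^{\beta\langle t-s_t,Y\rangle}$$

over the compact convex set $(\operatorname{conv}B)^A$. Given $Y=y$, draw $J=t$ with probability $\pi_t(y)$ proportional to $e^{\beta\langle t-s_t,y\rangle}$.

Each $\pi_t$ is log-concave. The law $Q_t$ of $Y$ given $J=t$ has density proportional to $\pi_t\varphi$; call its mean $\mu_t$. By (G3), $Y-\mu_t$ is sub-Gaussian under $Q_t$.

The gradient of the objective in $s_t$ is $-\Pr(J=t)\mu_t$. Optimality therefore gives $\langle s-s_t,\mu_t\rangle\le0$ for all $s\in B$. That is,

$$\langle t-s,\mu_t\rangle\ge\Gamma_t:=\langle t-s_t,\mu_t\rangle\quad\text{for all }s\in B. \tag{17}$$

*Step 2: $\Gamma_J$ is often large.* The set $D=\{t-s_t:t\in A\}$ lies in the ball of radius $5r/4$, and $w(D)\ge w(A\mid B)>4r^2$. The entropy of $\pi(y)$ is at most $\log|A|$, so

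$$\sum_t\pi_t(y)\langle t-s_t,y\rangle\ge\sigma_D(y)-3r/8.$$

Since $\Gamma_J=\mathbf E[\langle J-s_J,Y\rangle\mid J]$, Jensen's inequality and the variance bound in (G4) give

$$\mathbf E\big(w(D)-\Gamma_J\big)_+\le\mathbf E\big(w(D)-\sigma_D(Y)\big)_++\mathbf E\big[\sigma_D(Y)-\langle J-s_J,Y\rangle\big]\le\tfrac58r+\tfrac38r=r.$$

By Markov's inequality and $w(D)-2r>2r^2$,

$$\Pr(\Gamma_J\ge2r^2)\ge1/2. \tag{18}$$

*Step 3: the bound on $M_1$.* The vector $\xi=\mu_J=\mathbf E[Y\mid J]$ is sub-Gaussian by Jensen's inequality. If $\Gamma_t\ge2r^2$, then (17) gives $\log(p_t/p_s)(\mu_t)\ge\Gamma_t-r^2/2>0$ for all $s\in B$. So $\hat\theta(\mu_t)\notin B$. By (18), $M_1\ge r^2/32$.

*Step 4: the decoy.* Let $\nu_t$ maximize $\mathbf E_{Q_t}\log p_\nu(Y)$ over sub-probability measures $\nu$ on $\Theta$. A maximizer exists: this set is vaguely compact, and $p_\nu(y)$ is bounded and vaguely continuous in $\nu$, so the objective is upper semicontinuous by Fatou's lemma. The maximum is finite, and by scaling $\nu_t$ has mass one.

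Comparing $\nu_t$ with $(1-\epsilon)\nu_t+\epsilon\Delta_{\theta'}$ gives

$$\mathbf E_{Q_t}\Big[\epsilon^{-1}\log\big(1+\epsilon(p_{\theta'}/p_{\nu_t}-1)\big)\Big]\le0.$$

Letting $\epsilon\downarrow0$ and using Fatou's lemma yields (6). So $T\sim\nu_J(\cdot\mid Y)$ is a decoy at $0$.

*Step 5: the decoy is far from the truth.* Suppose $\Gamma_t\ge2r^2$. For $s\in B$, sub-Gaussianity and (17) give

$$\mathbf E_{Q_t}\frac{p_s}{p_t}\le\exp\Big\{\langle s-t,\mu_t\rangle+\tfrac12|s-t|^2+\tfrac12|t|^2-\tfrac12|s|^2\Big\}\le e^{-\Gamma_t+5r^2/4}\le e^{-3/4}.$$

By Cauchy–Schwarz, and by (6) with $\theta'=t$,

$$\Pr(T\in B\mid J=t)\le\mathbf E_{Q_t}\sqrt{\nu_t(B\mid Y)}\le\left(\mathbf E_{Q_t}\frac{\int_Bp_s\,d\nu_t(s)}{p_t}\right)^{1/2}\left(\mathbf E_{Q_t}\frac{p_t}{p_{\nu_t}}\right)^{1/2}\le e^{-3/8}.$$

With (18), $\Pr(|T|>r/4)\ge(1-e^{-3/8})/2>1/7$. By (7), every budget-valid report has $\mathbf E_0[R]\ge\frac14(r/28)^2$. $\square$

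### C.2 The Upper Bounds

Let $\lambda\in(0,1)$ be a small universal constant, and put $\bar r=2r_{\lambda^2}\ge2$. Then $\omega(r)\le\lambda r^2$ for all $r\ge\bar r$. We show that $V_1^{\rm SD}$ and $M_1$ are $O(\bar r^2)$.

For each $z\in\Theta$ and $r\ge\bar r$, choose $D_{z,r}$ with

$$\Theta_z(r)\subseteq\operatorname{conv}\Theta_z(r/4)+D_{z,r},\qquad w(D_{z,r})\le2\lambda r^2. \tag{19}$$

Discarding unused points, we may assume that $D_{z,r}$ lies in the ball of radius $5r/4$.

*Step 1: rivals.* Let $t\in\Theta$ with $|t-z|\le r$. By (19), there is a finitely supported prior $\nu_{t,z,r}$ on $\{s\in\Theta:|s-z|\le r/4\}$ whose mean $\bar s$ satisfies $t-\bar s\in D_{z,r}$. For any $\theta$ and $x$, Jensen's inequality gives

$$\log\frac{p_{\nu_{t,z,r}}}{p_t}(\theta+x)\ge\tfrac12|t-\theta|^2-\tfrac12\big(r/4+|z-\theta|\big)^2-\sigma_{D_{z,r}}(x). \tag{20}$$

For $\gamma>0$ the function $e^{\gamma\sigma_D}$ is convex. By (G1) and (G4), every sub-Gaussian $\xi$ therefore satisfies

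$$\log\mathbf Ee^{\gamma\sigma_{D_{z,r}}(\xi)}\le2\gamma K\lambda r^2+\gamma^2K^2r^2.$$

Take $\lambda\le1/(256K)$ and $\gamma=1/(256K^2)$. With $c=(256K)^{-2}$, Markov's inequality gives

$$\Pr\big(\sigma_{D_{z,r}}(\xi)>r^2/64\big)\le e^{-cr^2}. \tag{21}$$

*Step 2: the bound on $M_1$.* Put $\varrho_j=2^{j+4}\bar r$ for $j\ge1$. Suppose that $t=\hat\theta(\theta+\xi)$ satisfies $\varrho_j/2<|t-\theta|\le\varrho_j$. Use (20) with $z=\theta$, $r=\varrho_j$ and $x=\xi$. Its left side is at most $0$, so $\sigma_{D_{\theta,\varrho_j}}(\xi)\ge3\varrho_j^2/32$. By (21),

$$M_1\le(16\bar r)^2+\sum_j\varrho_j^2e^{-c\varrho_j^2}=O(\bar r^2).$$

*Step 3: nets.* Let $\mathcal N_j$ be a maximal $(\varrho_j/16)$-separated subset of $\Theta$. For $t\in\Theta$, let $\mathcal N_j(t)$ be the nonempty set of its points within distance $\varrho_j$ of $t$.

Applying (19) at the radii $\varrho_j$, $\varrho_j/4$ and $\varrho_j/16$, and taking convex hulls, gives

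$$\Theta_t(\varrho_j)\subseteq\operatorname{conv}\Theta_t(\varrho_j/64)+D',\qquad w(D')\le3\lambda\varrho_j^2.$$

The points of $\mathcal N_j(t)$ therefore give rise to equally many $(\varrho_j/32)$-separated points of $D'$. If $\lambda$ is small enough, Sudakov's inequality yields

$$\log|\mathcal N_j(t)|\le(96C_0\lambda\varrho_j)^2\le\varrho_j^2/64. \tag{22}$$

*Step 4: the e-posterior.* Define

$$W_t=\tfrac12\Delta_t+\sum_{j\ge1}\frac{2^{-j-1}}{|\mathcal N_j(t)|}\sum_{z\in\mathcal N_j(t)}\nu_{t,z,\varrho_j}.$$

Then $S_t\ge1/2$ everywhere. Let $Y=\theta+G$. Choose $z_j\in\mathcal N_j$ within $\varrho_j/16$ of $\theta$, and let $E_j$ be the event that $\sigma_{D_{z_j,\varrho_j}}(G)\le\varrho_j^2/64$.

The shells $\frac{15}{32}\varrho_j<|t-\theta|\le\frac{15}{16}\varrho_j$ cover all $t$ with $|t-\theta|>15\bar r$. For $t$ in the $j$th shell we have $z_j\in\mathcal N_j(t)$. With $z=z_j$ and $r=\varrho_j$, the first two terms on the right of (20) sum to at least

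$$\tfrac12\Big(\big(\tfrac{15}{32}\big)^2-\big(\tfrac5{16}\big)^2\Big)\varrho_j^2>\tfrac3{64}\varrho_j^2.$$

By (20) and (22), on $E_j$ we get $S_t(Y)\ge2^{-j-1}e^{\varrho_j^2/64}$ simultaneously for all $t$ in the shell. Using (21),

$$\mathbf E_\theta\bar R(Y,\theta)=\mathbf E_\theta\sup_t\frac{|t-\theta|^2}{S_t(Y)}\le2(15\bar r)^2+\sum_{j\ge1}\varrho_j^2\Big(2e^{-c\varrho_j^2}+2^{j+1}e^{-\varrho_j^2/64}\Big).$$

Since $\varrho_j\ge2^j$, the sum is bounded by a universal constant. Proposition 2, applied with the action $a=\theta$, now shows that the dampened e-posterior satisfies

$$\mathbf E_\theta\bar R'(Y,\hat\theta(Y))\le4\,\mathbf E_\theta\bar R(Y,\theta)=O(\bar r^2)$$

for every $\theta\in\Theta$. Hence $V_1^{\rm SD}=O(\bar r^2)$. Together with (4) and Section C.1, this proves Theorem 3. $\square$
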